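\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A Short Proof of Logarithmic Regret for Online Pricing in Demand Response Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A utility posts one price per time slot so that consumers with unknown quadratic costs follow a changing demand response target. The main theorem of Li, Wang and Zhang (2017) says that some online algorithm loses an amount of order $1/t$ in slot $t$, and so has logarithmic regret. We prove this theorem by one induction on $2\times2$ matrices. The algorithm regresses past shortfalls on past targets and posts the predicted shortfall as its price. It needs no bounds on the costs, and the proof uses only second moments of the noise. The regret is $\Theta(\log T)$ even for an arbitrary bounded sequence of targets. We also treat the particular algorithm of Li, Wang and Zhang. Its expected regret is infinite as stated, and becomes $\Theta(\log T)$ once its estimates are projected onto a known rectangle.
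\end{abstract}

\section{Introduction}\label{sec:intro}

In a demand response program, a utility pays its customers to change their electricity consumption. It has to choose the payment without knowing how strongly they will react. Li, Wang and Zhang~\cite{LWZ} modeled this as an online problem. In each slot the utility learns a target, commits to one price, and observes a noisy aggregate response. The \emph{gap} is its expected excess cost in that slot over a utility that knows all cost functions, and the \emph{regret} is the sum of the gaps over $T$ slots. Their main theorem \cite[Theorem~1]{LWZ} asserts that some algorithm has a gap of order $1/t$ and a regret of order $\log T$.

Their algorithm fits a line to past prices and responses, and solves for the next price. This creates two difficulties. The regressors are prices, which depend on earlier noise and must be shown to stay dispersed. In addition, each price is a ratio of two estimates. The argument in~\cite{LWZ} passes over these points by approximation: it uses the variance formula for fixed regressors, and it replaces the moments of the ratio by Taylor expansions.

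Both difficulties can be avoided. At the optimum, the price equals the expected \emph{shortfall}, that is, the target minus the response. So we regress the shortfall on the target and post the fitted value. The regressors no longer depend on the noise, and no estimate is inverted. Given the targets, the error obeys an exact linear recursion, and an induction shows that its second moment is comparable to the Gram matrix of the targets.

\subsection{Literature Review}

For a fixed target, Lai and Robbins~\cite{LR79} obtained logarithmic cost by stochastic approximation. The closest work on demand response is that of Jia, Tong and Zhao~\cite{JTZ}. They obtain $O(\log T)$ regret for targets in a finite set by averaging corrected past prices, separately for each target level. Our rule replaces these averages by one regression, which allows a continuum of targets.

Rigorous analyses of greedy least squares pricing are available in related models. Qiang and Bayati~\cite{QB} prove $O(\log T)$ regret in the presence of random covariates. They project onto a known compact parameter set, as in~\cite{KZ}, and bound the least eigenvalue of the design by a concentration inequality for matrix martingales. Khezeli and Bitar~\cite{KB} also project, and prove $O(\log^2T)$ regret for demand response when wholesale prices keep varying. Our proof of the main theorem needs no projection, eigenvalue growth or concentration inequality.

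The recursion that we use is known in economics as least squares learning in the cobweb model, and its convergence was studied by Bray and Savin~\cite{BS} and by Fourgeaud, Gourieroux and Pradel~\cite{FGP}. We propagate its second moment as one does for a Kalman filter with a suboptimal gain~\cite{AM}. Lemma~\ref{lem:lev} collects familiar facts about leverages, which we reprove: see~\cite{MR} for the symmetry argument and~\cite{LW,CVA} for the telescoping arguments. What we add is the reduction of the pricing problem to this recursion, and the two-sided finite-time bound for it in Theorem~\ref{thm:lev}.

\subsection{Contribution of this paper}

\begin{itemize}
\item We give a short and complete proof of \cite[Theorem~1]{LWZ}. One induction yields the upper and the lower bound on the gap.
\item The proof needs fewer assumptions. The noise need not be Gaussian, and the $\Theta(\log T)$ regret holds whether or not the targets are random or dispersed.
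\item We correct \cite[Theorem~2]{LWZ}, which concerns the particular algorithm of that paper. It is false as stated, and we prove it after adding a projection. The main theorem does not rely on this part.
\end{itemize}

Section~\ref{sec:model} gives the model and the main theorem, and Section~\ref{sec:offline} finds the optimal price. Section~\ref{sec:online} presents the algorithms and their guarantees, and Section~\ref{sec:concl} concludes. Parts A and B of the Appendix prove the main theorem. Parts C and D concern the algorithm of~\cite{LWZ}.

\section{Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{LWZ}, with $N$ users and slots $t=1,\dots,T$. The payment per unit is a real number $p_t$, which is written $N\lambda_t$ there. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order.

\subsection{Utility Cost Model}

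At the start of slot $t$ the utility learns a number $d_t\in[d_{\min},d_{\max}]\subset(0,\infty)$, and its target is $Yd_t$. If the aggregate response is $Z_t$, it pays the penalty $\frac12(Z_t-Yd_t)^2$. As in~\cite{LWZ}, the capacity $Y$ is given to the online algorithm in advance. It may be a constant or a function of $d_1,\dots,d_T$, provided that $|Y|\le\bar Y$ for some $\bar Y$ independent of $T$.

\subsection{User Model}

User $i$ has the cost function $u_i(x)=\frac12\beta_ix^2+\alpha_ix$, where $\beta_i>0$ and $\alpha_i$ are private. At price $p_t$, the minimizer of $u_i(x)-p_tx$ is $(p_t-\alpha_i)/\beta_i$, and the realized response is
\[
\hat x_i^t=\frac{p_t-\alpha_i}{\beta_i}+\epsilon_i^t .
\]
The $\epsilon_i^t$ are i.i.d., independent of the targets, with mean zero and variance $\sigma^2\in(0,\infty)$. Summing over the users gives
\begin{equation}\label{eq:agg}
Z_t=ap_t-b+\xi_t,\qquad a=\sum_i\frac1{\beta_i}>0,\quad b=\sum_i\frac{\alpha_i}{\beta_i},\quad \xi_t=\sum_i\epsilon_i^t .
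\end{equation}
We write $v=N\sigma^2$ for the variance of $\xi_t$.

\subsection{Problem Formulation}

The cost per user in slot $t$ is
\[
C_t(p_t)=\frac1N\sum_iu_i(\hat x_i^t)+\frac1{2N}(Z_t-Yd_t)^2 .
\]
The objective is $\E\sum_tC_t(p_t)-\alpha YT/N$. The last term is the revenue from the capacity at unit price $\alpha$, and it does not depend on the prices $p_t$.

\subsection{Online Algorithm and Regret}

An online algorithm chooses $p_t$ from $Y$, the targets $d_1,\dots,d_t$ and the past responses. As in~\cite{LWZ}, it may be initialized at random. If $p_t^*$ is the optimal price under full information, the gap and the regret are
\[
R_t=\E C_t(p_t)-\E C_t(p_t^*),\qquad R=\sum_{t=1}^TR_t .
\]

\subsection{Summary of main results}

\begin{theorem}\label{thm:main}
There is an online algorithm with the following properties. It needs no knowledge of the $\alpha_i$, the $\beta_i$, $\sigma$, $T$ or the law of the targets.
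\begin{enumerate}
\item[(a)] If the targets are i.i.d., then $R_t=\Theta(1/t)$, and hence $R=\Theta(\log T)$.
\item[(b)] For every sequence of targets in $[d_{\min},d_{\max}]$, $R=\Theta(\log T)$.
\end{enumerate}
The implied constants depend only on $a,b,N,\sigma,\bar Y$ and $d_{\max}$.
\end{theorem}

Part (a) is \cite[Theorem~1]{LWZ}. That paper assumes informally that the targets are spread at random over an interval, and draws them uniformly in its experiments. We allow any law on the interval. Remark~\ref{rem:det} gives the same $1/t$ rate for dispersed deterministic targets.

\section{Offline optimal solution}\label{sec:offline}

We have $u_i((p-\alpha_i)/\beta_i)=(p^2-\alpha_i^2)/(2\beta_i)$, and centered noise adds only a constant to the expectation of a quadratic. So, for a given target and price $p$,
\begin{equation}\label{eq:cost}
N\E C_t(p)=\frac a2p^2+\frac12(ap-b-Yd_t)^2+\text{const}
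=\frac{a(1+a)}2(p-p_t^*)^2+\text{const},
\end{equation}
where the constants do not depend on $p$, and
\begin{equation}\label{eq:opt}
p_t^*=\frac{b+Yd_t}{1+a}=\phi_t^\top\theta,\qquad
\phi_t=\begin{pmatrix}1\\ d_t\end{pmatrix},\qquad
\theta=\frac1{1+a}\begin{pmatrix}b\\ Y\end{pmatrix}.
\end{equation}

The capacity used in~\cite{LWZ} is the offline optimum $Y^*=\big(T\alpha(1+a)-b\sum_td_t\big)/\sum_td_t^2$. Since $d_t\ge d_{\min}>0$, it is bounded uniformly in $T$. Thus Theorem~\ref{thm:main} covers $Y=Y^*$.

\section{Online strategy and regret analysis}\label{sec:online}

\subsection{Regret formulation}

The noise in slot $t$ is independent of $p_t$ and the targets, so \eqref{eq:cost} gives
\begin{equation}\label{eq:gap}
R_t=\frac{a(1+a)}{2N}\,\E(p_t-p_t^*)^2 .
\end{equation}
The corresponding formula in~\cite{LWZ} has a further term, linear in the bias of the price. No such term arises, because $p_t^*$ minimizes the quadratic \eqref{eq:cost}.

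\subsection{Online learning procedure}

Let $y_t=Yd_t-Z_t$ be the observed shortfall. By \eqref{eq:agg} and \eqref{eq:opt},
\begin{equation}\label{eq:short}
y_t=p_t^*-a(p_t-p_t^*)-\xi_t .
\end{equation}
The shortfall is thus a noisy reading of the optimal price, with a bias opposite in sign to the current pricing error. Algorithm~\ref{alg} ignores this bias and runs a ridge regression of $y_t$ on $\phi_t$.

\begin{algorithm}[h]
\caption{Post the predicted shortfall}\label{alg}
\begin{algorithmic}[1]
\State Set $G_1=I$, and draw $m_1\in\mathbb R^2$ from $\mathcal N(0,I)$, independently of everything else.
\For{$t=1,2,\dots$}
\State Read $d_t$ and post $p_t=\phi_t^\top G_t^{-1}m_t$.
\State Observe $y_t=Yd_t-Z_t$.
\State Set $G_{t+1}=G_t+\phi_t\phi_t^\top$ and $m_{t+1}=m_t+\phi_ty_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{leverage} of slot $t$ is $h_t=\phi_t^\top G_t^{-1}\phi_t$. It depends only on the targets, and it determines the gap up to constant factors. Put $B=2+d_{\max}^2$.

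\begin{theorem}\label{thm:lev}
For every fixed sequence of targets and every $t\ge1$, Algorithm~\ref{alg} satisfies
\[
k\,h_t\le\E(p_t-p_t^*)^2\le K\,h_t,
\]
where $k=\min\{1,\,v/(1+2a)\}$ and $K=\max\{v,\,1+|\theta|^2\}\,e^{2a^2B^2}$.
\end{theorem}

\begin{proof}[Sketch of proof]
Let $W_t$ be the second moment matrix of $m_t-G_t\theta$. Without the bias in \eqref{eq:short}, $W_t$ would grow by $v\phi_t\phi_t^\top$ whenever $G_t$ grows by $\phi_t\phi_t^\top$, so the two would stay comparable. Because the bias opposes the error, it costs at most a factor $1+a^2h_t^2$ in the upper comparison, and $\sum_th_t^2$ is bounded. The full proof is in Part B of the Appendix.
\end{proof}

\begin{remark}\label{rem:det}
Let $\nu_n$ be the empirical variance of $d_1,\dots,d_n$. The matrix $\frac1n\sum_{s\le n}\phi_s\phi_s^\top$ has determinant $\nu_n$ and trace at most $B$, so $h_{n+1}\le B^2/(n\nu_n)$. Also $h_t\ge1/t$, by Lemma~\ref{lem:lev}. Hence $R_t=\Theta(1/t)$ for every fixed sequence with $\liminf\nu_n>0$.
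\end{remark}

\begin{remark}
The random start is used only for the lower bound; the upper bound also holds with $m_1=0$. The exponential factor in $K$ reflects overshooting in the early slots, which is severe when $a$ is large. If a number $\kappa\in[1,1+a]$ is known, one can regress $p_t+(y_t-p_t)/\kappa$ in place of $y_t$. Then \eqref{eq:short}, and with it Theorem~\ref{thm:lev}, holds with $(1+a)/\kappa-1$ in place of $a$ and with noise variance $v/\kappa^2$. For example, if all $\beta_i\in[\beta_{\min},\beta_{\max}]$, then $\kappa=1+N/\beta_{\max}$ keeps the exponent bounded in $N$.
\end{remark}

\subsection{Iterative linear regression}

We now turn to the algorithm of~\cite{LWZ}. In this subsection the noise is Gaussian, the targets are i.i.d.\ with positive variance, and $Y=NY_0$ for a constant $Y_0>0$, which is the scaling used there. Put $\gamma=(a,b)^\top/N$ and $\psi_t=(p_t,-1)^\top$, so that $Z_t/N=\psi_t^\top\gamma+\xi_t/N$. For a ridge parameter $\rho>0$, let
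\begin{equation}\label{eq:ils}
V_t=\rho I+\sum_{s<t}\psi_s\psi_s^\top,\qquad
\hat\gamma_t=V_t^{-1}\sum_{s<t}\psi_s\frac{Z_s}N,\qquad
p_t=\frac{N\tilde\gamma_{t,2}+Yd_t}{1+N\tilde\gamma_{t,1}} .
\end{equation}
The algorithm of~\cite{LWZ} takes $\tilde\gamma_t=\hat\gamma_t$, that is, it inserts the estimates into \eqref{eq:opt}.\footnote{The price formulas displayed in~\cite{LWZ} differ from this by a sign, and in one place by a factor $N$. We read these differences as misprints.} Its regret is claimed to be $\Theta(\log T)$ in \cite[Theorem~2]{LWZ}. The claim fails because the denominator can be close to zero.

\begin{proposition}\label{prop:inf}
If the targets have a density and $\tilde\gamma_t=\hat\gamma_t$, then $R_t=\infty$ for every $t\ge2$.
\end{proposition}

The usual projection~\cite{KZ,QB,KB} restores the claimed rate. The leading term is then independent of $N$, as the calculation in~\cite{LWZ} predicts.

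\begin{theorem}\label{thm:ils}
Let $\Gamma=[a_0,a_1]\times[-b_1,b_1]$, with $a_0>0$, contain the disc of radius $r>0$ around $\gamma$. Let $\tilde\gamma_t$ in \eqref{eq:ils} be the point of $\Gamma$ nearest to $\hat\gamma_t$. Then $R_1\le c_2N$ and
\[
\frac{c_1}t\le R_t\le c_2\Big(\frac1t+\frac N{t^2}\Big)\qquad(t\ge2),
\]
where $c_1,c_2>0$ depend only on $\Gamma,r,Y_0,\rho,\sigma,d_{\max}$ and $\Var d_1$. In particular, $R=\Theta(\log T)$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

Regressing the shortfall on the target makes the pricing error linear in the noise. The main theorem of~\cite{LWZ} then follows by comparing two $2\times2$ matrices, and it extends to noise with finite variance and, for the total regret, to arbitrary bounded targets. Regressing the response on the price gives the same rate for random targets when the estimates are projected, and infinite expected regret when they are not.

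\appendix

\subsection{Preliminaries for proving Theorems \ref{thm:main} and \ref{thm:lev}}

Since $G_t\succeq I$, we have $1+h_t\le1+|\phi_t|^2\le B$. The Cauchy--Schwarz inequality $(x^\top\phi_t)^2\le h_t\,x^\top G_tx$ says that
\begin{equation}\label{eq:cs}
\phi_t\phi_t^\top\preceq h_tG_t .
\end{equation}
Finally, $G_{t+1}G_t^{-1}\phi_t=(1+h_t)\phi_t$, that is,
\begin{equation}\label{eq:sm}
G_t^{-1}\phi_t=(1+h_t)\,G_{t+1}^{-1}\phi_t .
\end{equation}

\begin{lemma}\label{lem:lev}
Every sequence of targets satisfies (i) $h_t\ge1/t$, (ii) $\sum_th_t^2\le2B^2$, and (iii) $\sum_{t\le T}h_t\le2B\log(BT)$. If the targets are i.i.d., then (iv) $\E h_t\le2B/t$.
\end{lemma}

\begin{proof}
(i) Compare the upper left entries in \eqref{eq:cs}.

(ii) We have $G_t^{-1}-G_{t+1}^{-1}=G_{t+1}^{-1}\phi_t\phi_t^\top G_t^{-1}$ and $h_t\le|\phi_t|\,|G_t^{-1}\phi_t|$. So \eqref{eq:sm} gives
\[
\tr G_t^{-1}-\tr G_{t+1}^{-1}=\frac{|G_t^{-1}\phi_t|^2}{1+h_t}\ge\frac{h_t^2}{B^2}.
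\]
The left sides sum to at most $\tr G_1^{-1}=2$.

(iii) We have $h_t/B\le h_t/(1+h_t)\le\log(1+h_t)=\log\det G_{t+1}-\log\det G_t$. Sum over $t$ and use $G_{T+1}\preceq BT\cdot I$.

(iv) By \eqref{eq:sm}, $h_t\le B\,\phi_t^\top G_{t+1}^{-1}\phi_t$. By symmetry, the $t$ numbers $\phi_s^\top G_{t+1}^{-1}\phi_s$, $s\le t$, have the same expectation. Their sum is $\tr\big(G_{t+1}^{-1}(G_{t+1}-I)\big)\le2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lev} and \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
The targets are fixed, so $\phi_t$, $G_t$ and $\theta$ are not random. Put $w_t=m_t-G_t\theta$. Then
\begin{equation}\label{eq:err}
p_t-p_t^*=\phi_t^\top G_t^{-1}w_t ,
\end{equation}
and \eqref{eq:short} gives
\[
w_{t+1}=w_t+\phi_t(y_t-p_t^*)=A_tw_t-\phi_t\xi_t,\qquad A_t=I-a\,\phi_t\phi_t^\top G_t^{-1}.
\]
The noise $\xi_t$ is centered and independent of $w_t$. Hence $W_t=\E w_tw_t^\top$ satisfies
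\[
W_1=I+\theta\theta^\top,\qquad W_{t+1}=A_tW_tA_t^\top+v\,\phi_t\phi_t^\top .
\]
Multiplying out gives $A_tG_tA_t^\top=G_t+(a^2h_t-2a)\phi_t\phi_t^\top$. By $a\ge0$ and \eqref{eq:cs},
\begin{equation}\label{eq:key}
G_t-2a\,\phi_t\phi_t^\top\preceq A_tG_tA_t^\top\preceq(1+a^2h_t^2)\,G_t .
\end{equation}

Let $K_1=\max\{v,1+|\theta|^2\}$ and $K_{t+1}=(1+a^2h_t^2)K_t$. We claim that
\[
kG_t\preceq W_t\preceq K_tG_t .
\]
This holds for $t=1$. If it holds for $t$, then \eqref{eq:key} and $(1+2a)k\le v\le K_{t+1}$ give
\[
kG_{t+1}\preceq kG_t+(v-2ak)\phi_t\phi_t^\top
\preceq W_{t+1}
\preceq K_{t+1}G_t+v\,\phi_t\phi_t^\top\preceq K_{t+1}G_{t+1},
\]
which proves the claim. By Lemma~\ref{lem:lev}(ii), $K_t\le K_1\exp(a^2\sum_sh_s^2)\le K$. By \eqref{eq:err}, $\E(p_t-p_t^*)^2=\phi_t^\top G_t^{-1}W_tG_t^{-1}\phi_t$, and this lies between $kh_t$ and $Kh_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
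Use Algorithm~\ref{alg}, and apply Theorem~\ref{thm:lev} conditionally on the targets. Since $|\theta|^2\le b^2+\bar Y^2$, the constant $K$ is bounded uniformly over all target sequences. So \eqref{eq:gap} gives $R_t=\Theta(\E h_t)$. Part (a) follows from Lemma~\ref{lem:lev}(i) and (iv), and part (b) from Lemma~\ref{lem:lev}(i) and (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:inf}}

Here and in Part D, $\mathcal F_t$ is generated by the targets, prices and noise of the first $t$ slots.

\begin{proof}
Suppose that $p_{t-1}$ has a conditional density given $\mathcal F_{t-2}$. This is true of $p_1=Yd_1$, and also of a first price drawn independently from a density. Given $\mathcal F_{t-2}$ and $p_{t-1}$, the estimate $\hat a_t=N\hat\gamma_{t,1}$ is affine in $\xi_{t-1}$, with slope $(V_t^{-1}\psi_{t-1})_1$. As in \eqref{eq:sm}, this slope is a positive multiple of $(V_{t-1}^{-1}\psi_{t-1})_1$, which vanishes for only one value of $p_{t-1}$. So $\hat a_t$ is conditionally a nondegenerate Gaussian variable, almost surely.

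It follows that $1+\hat a_t\ne0$ almost surely. Thus $p_t$ is well defined and has a conditional density given $\mathcal F_{t-1}$, and by induction the above applies to every $t\ge2$. It also follows that $\E(1+\hat a_t)^{-2}=\infty$, since a Gaussian density is positive and continuous at $-1$. Given $\mathcal F_{t-1}$, the error $p_t-p_t^*$ is affine in $d_t$. Bounding its conditional second moment below by its conditional variance gives
\[
\E(p_t-p_t^*)^2\ge Y^2\Var(d_1)\,\E\Big(\frac1{1+\hat a_t}-\frac1{1+a}\Big)^2=\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ils}}

As in self-tuning control~\cite{AW}, we write the pricing error as a prediction error, which removes the ratio. As in~\cite{QB}, outside randomness disperses the regressors. We use the Azuma--Hoeffding inequality~\cite{Az}: a sum $X$ of $n$ real martingale differences, each bounded by $\ell$ in absolute value, satisfies $\Pr(|X|>u)\le2e^{-u^2/(2n\ell^2)}$ for $u>0$.

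\begin{proof}
Because $\tilde\gamma_t\in\Gamma$, we have $|\psi_t|^2\le L:=1+(Y_0d_{\max}+b_1)^2/a_0^2$. The matrix $Q_t=\E[\psi_t\psi_t^\top\mid\mathcal F_{t-1}]$ has trace at most $L$, and its determinant is $\Var(p_t\mid\mathcal F_{t-1})\ge Y_0^2\Var(d_1)/(1+a_1)^2$. Therefore
\begin{equation}\label{eq:Q}
\mu I\preceq Q_t\preceq LI,\qquad \mu=\frac{Y_0^2\Var(d_1)}{(1+a_1)^2L}.
\end{equation}
Put $\delta_t=\tilde\gamma_t-\gamma$. Clearing the denominators in \eqref{eq:opt} and \eqref{eq:ils} gives $(1+a)(p_t-p_t^*)=-N\psi_t^\top\delta_t$. Since $\delta_t$ is $\mathcal F_{t-1}$-measurable and $a\ge a_0$, \eqref{eq:gap} and \eqref{eq:Q} give
\begin{equation}\label{eq:red}
R_t=\frac{aN}{2(1+a)}\,\E\,\delta_t^\top Q_t\delta_t=\Theta\big(N\E|\delta_t|^2\big),
\end{equation}
with constants independent of $N$ and $t$. As $|\delta_t|\le\diam\Gamma$, this bounds $R_1$. Now let $n=t-1\ge1$. The normal equations read
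\begin{equation}\label{eq:normal}
V_t(\hat\gamma_t-\gamma)=S_t,\qquad S_t=\frac1N\sum_{s\le n}\psi_s\xi_s-\rho\gamma .
\end{equation}

\emph{Upper bound.} The terms $\psi_s\xi_s$ are centered and orthogonal, so $\E|S_t|^2\le L\sigma^2n/N+\rho^2|\gamma|^2$. Each of the four entries of $M=\sum_{s\le n}(\psi_s\psi_s^\top-Q_s)$ is a sum of martingale differences bounded by $2L$. Outside an event of probability at most $8e^{-\mu^2n/(128L^2)}$, all four are at most $\mu n/4$ in absolute value. Then $\|M\|\le\mu n/2$, so $V_t\succeq(\mu n/2)I$ and $|\delta_t|\le|\hat\gamma_t-\gamma|\le2|S_t|/(\mu n)$. Hence
\[
N\E|\delta_t|^2\le\frac{4L\sigma^2}{\mu^2n}+\frac{4N\rho^2|\gamma|^2}{\mu^2n^2}+8N(\diam\Gamma)^2e^{-\mu^2n/(128L^2)} .
\]

\emph{Lower bound.} The second coordinate of $S_t$ is Gaussian with variance $\sigma^2n/N$. Whatever its mean, its absolute value is at least $\sigma\sqrt{n/N}$ with probability at least $1/7$. Also $\|V_t\|\le(\rho+L)n$. Finally, $|\delta_t|\ge\min\{|\hat\gamma_t-\gamma|,r\}$, because $\tilde\gamma_t$ either equals $\hat\gamma_t$ or lies on the boundary of $\Gamma$. So \eqref{eq:normal} gives
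\[
N\E|\delta_t|^2\ge\frac17\min\Big\{\frac{\sigma^2}{(\rho+L)^2n},\,Nr^2\Big\}.
\]
Inserting the two bounds in \eqref{eq:red} proves the theorem.
\end{proof}

\end{document}
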